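# How much work can the concave envelope subproblems of a sum of ratios problem share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's algorithm maximizes a sum of $p$ concave–convex ratios over a convex set in $\mathbb R^n$. It branches only on the denominators and solves one convex subproblem per rectangle. This article determines how much work these subproblems can share. We fix $p$, assume that numerators and denominators lie in $[1,2]$, and allow the denominator constraints to be violated at a fixed linear penalty. Then the optimal values for all rectangles of width at most $\delta$ are reached, up to $\epsilon$, by convex combinations of $O(N)$ points, where
$$N=\epsilon^{-p/2}\,(1+\delta/\sqrt\epsilon)^{p-1}.$$
These points can be found with $O(nN)$ evaluations of the functions and their subgradients. For $n\ge 2p$, both bounds are optimal in the worst case. In particular, the $m$ cubes at one level of bisection, with tolerance equal to their edge length, require $\Theta(n\sqrt m)$ evaluations. The main tool is a covering theorem for convex–concave functions near the diagonal.

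**Key words:** Sum of ratios problem; Concave envelope; Parametric convex programming; Oracle complexity

## 1. Introduction

We study the problem
$$\text{(P)}\qquad \max\ \sum_{i=1}^p \frac{n_i(x)}{d_i(x)},\quad\text{subject to } x\in X .$$
Here $p\ge2$, the set $X\subset\mathbb R^n$ is nonempty, compact and convex, and the functions $n_i$ and $-d_i$ are finite and concave on $\mathbb R^n$. Throughout, we assume that $1\le n_i,d_i\le2$ on $X$. The set $X$ is known. The functions are accessed by *evaluations*, each of which returns their values and one supergradient or subgradient of each at a chosen point of $X$.

Benson [4] solves problem (P) by branch and bound, with upper bounds obtained from the concave envelope of $\sum t_i/s_i$ on a rectangle. He points out two advantages of the method. First, only the $p$ denominator intervals are ever subdivided. Second, the convex subproblems closely resemble one another, so work spent on one may help with the next. The second advantage is not quantified in [4]. We show that its exact size is governed by the first.

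When a rectangle is small and lies near $s\in\mathbb R^p$, its subproblem is approximately
$$\max\Big\{\sum_i n_i(x)/s_i\ :\ x\in X,\ d_i(x)\le s_i,\ i=1,\dots,p\Big\}.$$
The same parameters occur in the objective and in the right-hand side. The optimal value is therefore in general neither convex nor concave in $s$.

The classical approximation results for parametric programs use a convex or concave value function. With one parameter, $O(\epsilon^{-1/2})$ samples then suffice, as shown by Rote [14] and Giesen et al. [8]. Bemporad and Filippi [3] treat several parameters under joint convexity. More recently, Pan et al. [13] have studied the memory needed for warm starts under a fixed iteration budget.

For Benson's subproblems, the best general bound known to us comes from approximating the whole convex set of attainable numerators and denominators in $\mathbb R^{2p}$. The theorems of Dudley [6] and Bronshtein and Ivanov [5] do this with $O(\epsilon^{-(2p-1)/2})$ facets or points. This is little better than solving the $\epsilon^{-p}$ subproblems of an $\epsilon$-grid separately, at $O(n\log(1/\epsilon))$ evaluations each [12].

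In this article we reduce the exponent from $(2p-1)/2$ to $p/2$ for all rectangles of width at most $\sqrt\epsilon$. More generally, for width at most $\delta$ the worst-case number of points needed is of exact order
$$N(\delta,\epsilon)=\epsilon^{-p/2}\,(1+\delta/\sqrt\epsilon)^{p-1},$$
and the number of evaluations is of exact order $nN(\delta,\epsilon)$, with no logarithmic factor. These statements are for fixed $p$, for $n\ge2p$, and for the penalized notion of accuracy in Definition 1. Thus $\sqrt\epsilon$ is a sharp threshold for the width. For unrestricted rectangles, the exponent $(2p-1)/2$ cannot be improved.

The proofs borrow several known ideas. Our cells are analogues of Macbeath regions [7]. Counting such regions with polar bodies follows Arya et al. [1]. The exponent $p/2$ is suggested by Minty's parametrization of monotone operators [11]. Cuts are made by the center of gravity method [12]. Hiding many independent convex problems in one instance is also the method of Basu et al. [2] for mixed-integer problems.

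Section 2 contains the definitions and the covering theorem. Section 3 gives a procedure for a general class of parametric programs. Section 4 applies it to problem (P) and proves the matching lower bounds. Section 5 discusses use within branch and bound, and Section 6 concludes.

## 2. Preliminaries

### 2.1. SUBPROBLEMS AND TABLES

Write $\mathbf n=(n_1,\dots,n_p)$, $\mathbf d=(d_1,\dots,d_p)$ and $u_+=\max\{u,0\}$. The Euclidean norm is $|\cdot|$. A *rectangle* is a set $R=\prod_i[L_i,U_i]\subseteq[1,2]^p$ with $L_i<U_i$. Its *width* is $\max_i(U_i-L_i)$. Let $\mathcal R_\delta$ be the family of rectangles of width at most $\delta$.

By [4, Section 4.1], the concave envelope of $\sum t_i/s_i$ on $[1,2]^p\times R$ is
$$g^R(t,s)=\sum_{i=1}^p\min\Big\{\frac{t_i}{L_i}-\frac{s_i}{L_iU_i}+\frac1{U_i},\ \ \frac{t_i}{U_i}-\frac{2s_i}{L_iU_i}+\frac2{L_i}\Big\}.\tag{1}$$
It increases in each $t_i$ with slope at least $1/2$. Benson's upper bound is therefore
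$$UB(R)=\max\{g^R(\mathbf n(x),s): x\in X,\ s\in R,\ \mathbf d(x)\le s\},$$
with the value $-\infty$ when the constraints are inconsistent.

Fix a penalty $M\ge2$. For a nonempty compact set $S\subseteq X$, let $K_S$ be the convex hull of $\{(\mathbf n(x),\mathbf d(x)):x\in S\}$, and put
$$B_S(R)=\max\Big\{g^R(t,s)-M\sum_i(\sigma_i-s_i)_+\ :\ (t,\sigma)\in K_S,\ s\in R\Big\}.\tag{2}$$
For finite $S$, this is a linear program whose size depends only on $p$ and $|S|$. Clearly $UB(R)\le B_X(R)$ and $B_S(R)\le B_X(R)$.

**DEFINITION 1.** A finite set $S\subseteq X$ is an *$\epsilon$-table* for a family of rectangles if $UB(R)\le B_S(R)+\epsilon$ for every $R$ in the family. An *$\epsilon$-estimate* for $R$ is any number between $UB(R)$ and $B_X(R)+\epsilon$.

An $\epsilon$-table of evaluated points supplies the estimates $B_S(R)+\epsilon$ with no further evaluations. Any method that computes $UB(R)$ to within $\epsilon/2$ also supplies an $\epsilon$-estimate.

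### 2.2. A COVERING THEOREM

Here and in Section 3, $c$ and $C$ denote positive constants that depend only on an integer $q\ge1$. Points of $\mathbb R^q\times\mathbb R^q$ are written $\xi=(a,s)$. For $0<\eta\le1$, define the convex tube
$$T(\eta)=\{\xi:\ \|\xi-(u,u)\|_\infty\le2\sqrt\eta\ \text{ for some }u\in[0,3]^q\}.$$

Let $\varphi:\mathbb R^{2q}\to\mathbb R$ be continuous, convex in $a$ and concave in $s$, with $0\le\varphi\le1$ on $[-3,6]^{2q}$. Fix $\eta$, put $\tilde\varphi=\varphi+|a|^2-|s|^2$, and define
$$\begin{aligned}D_1(\xi,h)&=\tilde\varphi(a+h,s)+\tilde\varphi(a-h,s)-2\tilde\varphi(a,s),\\ D_2(\xi,h)&=2\tilde\varphi(a,s)-\tilde\varphi(a,s+h)-\tilde\varphi(a,s-h).\end{aligned}$$
Both functions are even and convex in $h$, vanish at $h=0$, and are at least $2|h|^2$. Hence
$$E(\xi)=\{h: D_1(\xi,h)+D_2(\xi,h)\le\eta\}$$
is a symmetric convex body contained in the ball of radius $\sqrt\eta/2$. Define the *cell*
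$$Q(\xi,\lambda)=\xi+\lambda\,(E(\xi)\times E(\xi)).$$
Notice that $Q(\xi,1)\subseteq T(\eta)$ whenever $\xi\in T(\eta/4)$.

**LEMMA 1.** *(i) If $h,k\in E(\xi)$, then $D_1(\xi+(0,k),h)\le4\eta$ and $D_2(\xi+(h,0),k)\le4\eta$.*

*(ii) If $\xi'\in Q(\xi,1/2)$, then $E(\xi)\subseteq32E(\xi')$. If $\xi'\in Q(\xi,1/64)$, then also $E(\xi')\subseteq32E(\xi)$.*

*Proof.* Concavity in $s$, applied at $a+h$ and at $a-h$, gives
$$D_1(\xi+(0,k),h)+D_1(\xi-(0,k),h)\le2D_1(\xi,h)+2D_2(\xi,k)\le4\eta .$$
Both terms on the left are nonnegative. The bound on $D_2$ follows in the same way from convexity in $a$.

For (ii), let $\xi'=\xi+(h,k)$ with $h,k\in\frac12E(\xi)$. Subtract from $u\mapsto\tilde\varphi(a+u,s+k)$ a supporting affine function at $0$. By (i), the result lies in $[0,4\eta]$ on $E(\xi)$. Hence $D_1(\xi',h')\le8\eta$ for $h'\in\frac12E(\xi)$, and likewise $D_2(\xi',h')\le8\eta$. By convexity, $h'/16\in E(\xi')$. This proves the first inclusion. If $\xi'\in Q(\xi,1/64)$, that inclusion gives $\xi\in Q(\xi',1/2)$, so the two points may be interchanged. □

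Next define
$$\psi_\xi(h)=\tilde\varphi(a+h,s)-\tilde\varphi(a,s+h),\qquad W(\xi)=\{y: y\cdot h\le\psi_\xi(h)+\eta\ \text{ for all }h\}.$$
The function $\psi_\xi$ is convex and vanishes at $0$, and $\psi_\xi(h)+\psi_\xi(-h)=D_1(\xi,h)+D_2(\xi,h)$. The diagonal enters through the identity
$$\psi_{\xi+(h,h)}(-h)=-\psi_\xi(h).\tag{3}$$
Testing with unit vectors $h$ shows that $|y|\le4+20\sqrt q$ for $y\in W(\xi)$ and $\xi\in T(\eta)$.

We use three standard facts.

- The support function of the $\eta$-subdifferential $W(\xi)$ is $h\mapsto\inf_{\lambda>0}(\psi_\xi(\lambda h)+\eta)/\lambda$ [10, Chapter XI].
- A convex body $W\subset\mathbb R^q$ with centroid $y_0$ satisfies $W-W\subseteq(q+1)(W-y_0)$ [15].
- By John's theorem, a symmetric convex body $E$ and its polar $E^\circ$ satisfy $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\ge c$ [15].

**LEMMA 2.** *For each $\xi$ there is a convex set $W_0(\xi)\subseteq W(\xi)$ of volume at least $c\eta^q/\operatorname{vol}E(\xi)$ with the following property. If $W_0(\xi)$ meets $W(\xi+(h,h))$, then $h\in8(q+1)E(\xi)$.*

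*Proof.* Write $E$, $W$ and $\psi$ without $\xi$, and let $\|\cdot\|_E$ be the norm with unit ball $E$. We first show that $W-W\supseteq\frac\eta2E^\circ$. Subtracting a linear function from $\psi$ only translates $W$, so for this step we may assume that $\psi\ge0$.

Let $\|h\|_E=1$, so that $\psi(h)+\psi(-h)=\eta$. Say $\psi(h)\ge\eta/2$. Then $(\psi(\lambda h)+\eta)/\lambda\ge\eta/2$, by convexity when $\lambda\ge1$ and trivially when $\lambda\le1$. The support function of $W$ is thus at least $\eta/2$ at $h$ and at least $0$ at $-h$. The inclusion follows.

Put $c_1=1/(4(q+1))$ and let $y_0$ be the centroid of $W$. Then $y_0+2c_1\eta E^\circ\subseteq W$. The set $W_0=y_0+c_1\eta E^\circ$ has the required volume. For $y\in W_0$ we have $y+c_1\eta E^\circ\subseteq W$, so
$$c_1\eta\|h\|_E\le\psi(h)-y\cdot h+\eta\quad\text{for all }h.$$
If also $y\in W(\xi+(h,h))$, then testing with $-h$ and using (3) gives $\psi(h)-y\cdot h\le\eta$. Hence $\|h\|_E\le2/c_1$. □

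From now on, $\theta=1/160$.

**THEOREM 1.** *The tube $T(\eta/4)$ is covered by at most $C\eta^{-q/2}$ cells $Q(\xi_j,\theta)$ with centers $\xi_j\in T(\eta/4)$.*

*Proof.* As long as possible, choose $\xi_j\in T(\eta/4)$ outside all earlier cells $Q(\xi_i,\theta)$. Put $E_j=E(\xi_j)$ and $Q_j=Q(\xi_j,\theta/1025)$.

The sets $Q_j$ are disjoint. Indeed, if $i<j$ and $\zeta\in Q_i\cap Q_j$, then Lemma 1 gives $E_j\subseteq32E(\zeta)\subseteq1024E_i$. It follows that $\xi_j\in Q(\xi_i,\theta)$, a contradiction.

Consider the compact set $\Gamma=\{(\xi,y):\xi\in T(\eta),\ y\in W(\xi)\}$, and put
$$\mu(\xi,y)=\operatorname{vol}\{h:(\xi+(h,h),y)\in\Gamma\},\qquad I=\int_\Gamma\frac{d\xi\,dy}{\mu(\xi,y)},$$
where $1/0=\infty$. We estimate $I$ in two ways, using Tonelli's theorem.

In the coordinates $\xi=(u+v,u)$, the number $\mu$ is the volume of the section of $\Gamma$ with $(v,y)$ fixed. The integral over $u$ is therefore $1$, or $0$ if the section is a null set. Since $\|v\|_\infty\le4\sqrt\eta$ and $y$ is bounded, $I\le C\eta^{q/2}$.

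On the other hand, Lemma 2 gives $\mu(\xi,y)\le C\operatorname{vol}E(\xi)$ for $y\in W_0(\xi)$. For $\xi\in Q_j$ we have $E(\xi)\subseteq32E_j$, so
$$\int_{W(\xi)}\frac{dy}{\mu(\xi,y)}\ge\frac{c\,\eta^q}{(\operatorname{vol}E_j)^2}.$$
The volume of $Q_j$ is a constant times $(\operatorname{vol}E_j)^2$. Each $Q_j$ therefore contributes at least $c\eta^q$ to $I$, and the selection stops after at most $C\eta^{-q/2}$ steps. □

## 3. Prototype Procedure

Let $f$ map $X$ into a known compact box $Z$. Its components are finite concave functions on $\mathbb R^n$, accessed by evaluations. Let $F(z,a,s)$ be a known continuous function on $Z\times\mathbb R^q\times\mathbb R^q$ that satisfies the following conditions.

(A1) $F$ is nondecreasing in $z$, jointly concave in $(z,s)$, and convex in $a$.

(A2) On $Z\times[-3,6]^{2q}$, the values of $F$ lie in an interval of length $\Lambda>0$.

For finite $S\subseteq X$, define
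$$\Phi(\xi)=\max_{x\in X}F(f(x),\xi),\qquad\Phi_S(\xi)=\max_{z\in\operatorname{conv}f(S)}F(z,\xi).$$

**THEOREM 2.** *Assume (A1) and (A2), and let $0<\epsilon\le1$. A deterministic procedure with at most $Cn\epsilon^{-q/2}$ evaluations finds a set $S$ of at most $C\epsilon^{-q/2}$ evaluated points such that*
$$0\le\Phi(a,s)-\Phi_S(a,s)\le\Lambda\max\{\epsilon,\|a-s\|_\infty^2\}\quad\text{for all }a,s\in[0,3]^q.$$
*The constant $C$ depends only on $q$.*

The rest of this section proves the theorem. By rescaling, we may assume that the interval in (A2) is $[0,1]$. By passing to the affine hull, we may assume that $X$ has interior points. We normalize volume so that $\operatorname{vol}X=1$.

### 3.1. THE PROCEDURE

At any moment, let $\hat f_i$ be the minimum of the $i$th upper bound of $Z$ and all affine majorants of $f_i$ obtained so far. Then $\hat f$ maps $X$ into $Z$, satisfies $\hat f\ge f$, and equals $f$ at evaluated points. Put
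$$\hat F(x,\xi)=F(\hat f(x),\xi),\qquad\hat\Phi(\xi)=\max_{x\in X}\hat F(x,\xi).$$
By (A1), $\hat F$ is jointly concave in $(x,s)$ and convex in $a$. The three functions $\Phi_S\le\Phi\le\hat\Phi$ are continuous, convex in $a$ and concave in $s$. The *gap* $G=\hat\Phi-\Phi_S$ never increases as evaluations are made and $S$ grows.

*Step 0 (Initialization):* Evaluate at one point of $X$, let $S$ consist of this point, and set $\eta=1$.

*Step 1 (Termination):* If $\eta\le\epsilon$, stop.

*Step 2 (Covering):* Let $\varphi$ be the present $\hat\Phi$, and take the cells $Q(\xi_j,\theta)$, $j=1,\dots,J$, of Theorem 1. Their intersection graph is connected, since they are closed, cover the connected set $T(\eta/4)$, and all meet it. Number the centers in order of first visit by a walk around a spanning tree. This walk has at most $2J$ steps.

*Step 3 (Cutting):* For $\xi=\xi_1,\dots,\xi_J$ in turn, perform *rounds* while $G(\xi)>\eta/8$. A round begins by setting $\gamma=G(\xi)$ and $\ell=\Phi_S(\xi)+\gamma/2$. It then repeats the following two operations until $G(\xi)\le3\gamma/4$.

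- Evaluate at the centroid $x$ of $P=\{x'\in X:\hat F(x',\xi)\ge\ell\}$.
- If $F(f(x),\xi)\ge\ell$, add $x$ to $S$.

*Step 4 (Refinement):* Replace $\eta$ by $\eta/4$ and go to Step 1.

### 3.2. ANALYSIS

Call one execution of Steps 2 and 3 a *phase*. In the next two lemmas, assume that $G\le\eta$ on $T(\eta)$ when the phase starts.

If a concave function $g$ has maximum $g^*$ on $X$ and $\alpha\le\beta<g^*$, then contraction toward a maximizer gives
$$\operatorname{vol}\{g\ge\alpha\}\le\Big(\frac{g^*-\alpha}{g^*-\beta}\Big)^n\operatorname{vol}\{g\ge\beta\}.\tag{4}$$
For $\xi\in T(\eta)$, define
$$V(\xi)=\operatorname{vol}\{x\in X:\hat F(x,\xi)\ge\Phi(\xi)-\eta\}.$$
This quantity does not increase during the phase. Contracting $X$ by the factor $\eta$ toward a maximizer shows that $\eta^n\le V\le1$. By (4), for $b\ge1$,
$$\operatorname{vol}\{x\in X:\hat F(x,\xi)\ge\Phi(\xi)-b\eta\}\le b^nV(\xi).\tag{5}$$

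**LEMMA 3.** *The work at a center $\xi$ adds at most eight points to $S$. It uses at most $C(n+\ln V^--\ln V^+)$ evaluations, where $V^-$ and $V^+$ are the values of $V(\xi)$ before and after this work.*

*Proof.* There are at most eight rounds, since $(3/4)^8<1/8$. Adding a point to $S$ reduces the gap to at most $\gamma/2$ and so ends the round.

Before each evaluation in a round, $\hat\Phi(\xi)>\ell+\gamma/4>\ell+\eta/32$. Also $\ell\ge\Phi(\xi)-\eta$ and $\hat\Phi(\xi)\le\Phi(\xi)+\eta$. By (4),
$$64^{-n}V(\xi)\le\operatorname{vol}P\le V(\xi).$$
If the evaluated point is not added to $S$, the new $P$ is a convex subset of the old one that omits its centroid. By Grünbaum's theorem [9], such a subset has at most $1-1/e$ of the volume. Thus, if a round makes $k$ evaluations, then $(k-1)\ln(e/(e-1))$ is at most $n\ln64$ plus the decrease in $\ln V(\xi)$. Since $V\ge\eta^n$, each round is finite. Summing over the rounds proves the lemma. □

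**LEMMA 4.** *Let $\xi$ be a center and let $\xi'\in Q(\xi,\theta)$. At every moment of the phase,*
$$G(\xi')\le G(\xi)+\eta/8\qquad\text{and}\qquad|\ln V(\xi')-\ln V(\xi)|\le2n\ln12 .$$

*Proof.* Write $\xi'=\xi+\theta(h,k)$ with $h,k\in E(\xi)$. Consider the two segments
$$\xi+\lambda(h,0)\qquad\text{and}\qquad\xi+(\theta h,0)+\lambda(0,k),\qquad-1\le\lambda\le1.$$
Both lie in $T(\eta)$. We reach $\xi'$ from $\xi$ by moving from $\lambda=0$ to $\lambda=\theta$ on each in turn.

Fix one segment and regard all functions as functions of $\lambda$. The function $\varphi$ is convex or concave there. By Lemma 1(i), it differs from a supporting affine function at $0$ by at most $4\eta$, always with the same sign. The functions $\Phi_S$, $\Phi$ and $\hat\Phi$ lie between $\varphi-\eta$ and $\varphi$. Hence there is an affine function $A$ such that all three lie between $A$ and $A+5\eta$.

A convex or concave function from $[-1,1]$ to $[0,5\eta]$ changes by at most $5\eta\theta$ between $0$ and $\theta$. So $G$ changes by at most $10\eta\theta=\eta/16$ on each segment. This proves the first claim.

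Now let $\{\lambda_1,\lambda_2\}=\{0,\theta\}$, in either order, and put $\lambda_3=2\lambda_2-\lambda_1$. On the first segment, suppose that $\hat F(x,\lambda_2)\ge\Phi(\lambda_2)-\eta$. Convexity in $a$ gives
$$\hat F(x,\lambda_1)\ge2\hat F(x,\lambda_2)-\hat\Phi(\lambda_3)\ge A(\lambda_1)-7\eta\ge\Phi(\lambda_1)-12\eta.$$
By (5), $V(\lambda_2)\le12^nV(\lambda_1)$.

On the second segment, let $x'$ maximize $\hat F(\cdot,\lambda_3)$, and suppose that $\hat F(x,\lambda_1)\ge\Phi(\lambda_1)-\eta$. Joint concavity gives
$$\hat F\big(\tfrac12(x+x'),\lambda_2\big)\ge A(\lambda_2)-\eta/2\ge\Phi(\lambda_2)-6\eta.$$
By (5), $2^{-n}V(\lambda_1)\le6^nV(\lambda_2)$. Thus $\ln V$ changes by at most $n\ln12$ on each segment. □

*Proof of Theorem 2.* Initially $G\le1$ on $T(1)$. At the end of a phase, $G\le\eta/8$ at all centers, so $G\le\eta/4$ on $T(\eta/4)$ by Lemma 4. By induction, the final gap is at most $\eta$ on $T(\eta)$ for every value taken by $\eta$, including the last.

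Given $a,s\in[0,3]^q$, take the least such $\eta$ with $\eta\ge\|a-s\|_\infty^2/16$. Then $(a,s)\in T(\eta)$ and $\eta\le\max\{\epsilon,\|a-s\|_\infty^2/4\}$. This proves the error bound.

To count the evaluations in a phase, write
$$\sum_{j=1}^J(\ln V_j^--\ln V_j^+)=\ln V_1^--\ln V_J^++\sum_{j<J}(\ln V_{j+1}^--\ln V_j^+).$$
The values $V_j^+$ and $V_{j+1}^-$ are taken at the same moment. By Lemma 4, at any one moment $\ln V$ differs by at most $4n\ln12$ between centers of intersecting cells. By the ordering in Step 2, the right-hand side is therefore at most $n\ln(1/\eta)+8Jn\ln12$.

By Lemma 3 and Theorem 1, the phase uses at most $Cn\eta^{-q/2}$ evaluations and adds at most $C\eta^{-q/2}$ points. Summing the geometric series over the phases completes the proof. □

## 4. Sharp Bounds for the Subproblems

In this section, constants depend only on $p$ and $M$, and $0<\delta\le1$.

### 4.1. THE UPPER BOUND

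**THEOREM 3.** *Let $0<\epsilon\le1$. For every instance of problem (P), a deterministic procedure with at most $CnN(\delta,\epsilon)$ evaluations finds an $\epsilon$-table for $\mathcal R_\delta$ consisting of at most $CN(\delta,\epsilon)$ evaluated points.*

*Proof.* Let $\chi(u)=1/u$ for $u\ge1/2$ and $\chi(u)=4-4u$ for $u\le1/2$. This function is positive and convex. Take $q=p$, $f=(\mathbf n,-\mathbf d)$ and $z=(t,-\sigma)$, where $t,\sigma\in[1,2]^p$. For $v\in[-3,3]^p$, let
$$F_v(z,a,s)=\sum_it_i\,\chi(a_i+v_i)-2M\sum_i(\sigma_i-s_i)_+ .$$
These functions satisfy (A1) and (A2) with a common constant $\Lambda\ge1$.

Put $\epsilon'=\epsilon/(2\Lambda)$. Choose a $\sqrt{\epsilon'}$-net, in the maximum norm, of $[-3\delta,3\delta]^{p-1}\times\{0\}$ with at most $C(1+\delta/\sqrt\epsilon)^{p-1}$ points. Apply Theorem 2 with accuracy $\epsilon'$ to $F_v$ for each $v$ in the net, and let $S$ be the union of the resulting sets. The numbers of points and of evaluations are as stated.

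Let $a,s\in[1,2]^p$ satisfy $\|a-s\|_\infty\le\delta$, and put $\lambda=s_p/a_p\in[1/2,2]$. Since $|\lambda-1|\le\delta$, the vector $\lambda a-s$ lies in $[-3\delta,3\delta]^{p-1}\times\{0\}$. Choose a net point $v$ within $\sqrt{\epsilon'}$ of it. Then $\lambda a-v\in[0,3]^p$, and the error in Theorem 2 for $F_v$ at $(\lambda a-v,s)$ is at most $\epsilon/2$. Multiply that inequality by $\lambda$, and use $1/2\le\lambda\le2$. For every $x\in X$ with $\mathbf d(x)\le s$, we obtain
$$\sum_i\frac{n_i(x)}{a_i}\le\max_{(t,\sigma)\in K_S}\Big[\sum_i\frac{t_i}{a_i}-M\sum_i(\sigma_i-s_i)_+\Big]+\epsilon.\tag{6}$$

Now let $R\in\mathcal R_\delta$, and let $(x,s)$ be feasible in the definition of $UB(R)$. By (1),
$$g^R(t,s)=\min_{\mu\in[0,1]^p}\Big[\sum_i\frac{t_i}{a_i(\mu)}+b(\mu,s)\Big],\qquad\frac1{a_i(\mu)}=\frac{1-\mu_i}{L_i}+\frac{\mu_i}{U_i},$$
where $b$ is affine in $\mu$. Since $a(\mu)\in R$, inequality (6) applies with $a=a(\mu)$. Add $b(\mu,s)$ to both sides and minimize over $\mu$. The function being maximized on the right is affine in $\mu$ and concave in $(t,\sigma)$. By the minimax theorem, the minimum and the maximum may be interchanged. Hence $g^R(\mathbf n(x),s)\le B_S(R)+\epsilon$. □

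### 4.2. THE LOWER BOUNDS

We first construct an instance in which every point of a $\delta$-thick set nearly solves some subproblem of width at most $\delta$. Let $y=(\tau,\sigma)\in\mathbb R^{p-1}\times\mathbb R^p$, and let $y^0$ be the point with $\tau=0$ and all $\sigma_i=3/2$. Define
$$w(y)=\frac32-\sum_{i<p}\frac{\sigma_p\tau_i}{\sigma_i}+\frac56\sum_{i\le p}\Big(\sigma_i-\frac32\Big)-\frac\kappa2|y-y^0|^2 .$$
Fix $\kappa$ so large that $-2\kappa I\preceq\nabla^2w\preceq-I$ on a small cube $Y$ centered at $y^0$. The *base instance* is
$$X=Y,\qquad n_i=\tfrac32+\tau_i\ \ (i<p),\qquad n_p=w,\qquad d_i=\sigma_i\ \ (i\le p).$$
Whenever necessary, a continuously differentiable concave function on $Y$ is extended to the whole space as the infimum of its tangent planes.

For $y\in Y$, put
$$\alpha_p=\frac1{\sigma_p},\qquad\alpha_i=-\frac1{\sigma_p}\frac{\partial w}{\partial\tau_i}=\frac1{\sigma_i}+\frac{\kappa\tau_i}{\sigma_p}\ \ (i<p),\qquad\beta_i=\frac1{\sigma_p}\frac{\partial w}{\partial\sigma_i}\ \ (i\le p).$$
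At $y^0$, each $\beta_i$ equals $5/9$. Take $Y$ so small that $0\le\beta_i\le1$ and $5/4\le n_i,d_i\le7/4$ on $Y$. By strong concavity of $w$, for all $y'\in Y$,
$$\alpha\cdot(\mathbf n(y')-\mathbf n(y))-\beta\cdot(\sigma'-\sigma)\le-\tfrac14|y'-y|^2.\tag{7}$$

**LEMMA 5.** *The cube $Y$ and a constant $c_0>0$ can be chosen, depending only on $p$, so that the following holds. Let $y\in Y$ satisfy $0\le\tau_i\le c_0\delta$ for all $i<p$, and let $0<e_0\le\min\{\delta,\epsilon,1/4\}$. Then there is a rectangle $R_y\in\mathcal R_\delta$ containing $\sigma$ such that, with $g_y=g^{R_y}(\mathbf n(y),\sigma)$,*
$$g^{R_y}(t',s')-M\sum_i(\sigma_i'-s_i')_+\le g_y+\alpha\cdot(t'-\mathbf n(y))-\beta\cdot(\sigma'-\sigma)+2p\epsilon\tag{8}$$
*for all $t',\sigma'\in[1,2]^p$ and $s'\in R_y$. If $\tau=0$, then $R_y=\prod_i[\sigma_i-e_0,\sigma_i]$.*

*Proof.* We choose the intervals and verify (8) one coordinate at a time.

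Suppose first that $i=p$ or $\tau_i=0$, so that $\alpha_i=1/\sigma_i$. Take $[L_i,U_i]=[\sigma_i-e_0,\sigma_i]$. The $i$th term of (1) is at most $t_i'/L_i\le t_i'/\sigma_i+2\epsilon$, and it equals $n_i(y)/\sigma_i$ at $(n_i(y),\sigma_i)$. Since $s_i'\le\sigma_i$, the penalty is at least $\beta_i(\sigma_i'-\sigma_i)$. This is the $i$th part of (8).

Now let $i<p$ and $\tau_i>0$, and write $t=n_i(y)$. For a small width $e\ge0$, put
$$L=\sigma_i-(2-t)e,\qquad U=\sigma_i+(t-1)e,\qquad\mu=\beta_iLU-1.$$
For the interval $[L,U]$, the two affine functions in the $i$th term of (1) agree at $(t,\sigma_i)$. Their combination with weights $1-\mu$ and $\mu$ has slope $-\beta_i$ in the denominator. Its slope in the numerator is
$$A(e,y)=\frac1L+\frac e{LU}-\beta_ie .$$
We have $A(0,y)=1/\sigma_i$. At $(e,y)=(0,y^0)$, we have $\mu=1/4$ and $\partial A/\partial e=1/9$. After shrinking $Y$, there is therefore an $e_1\in(0,1/4]$ such that $0\le\mu\le1$, $\partial A/\partial e\ge1/10$ and $[L,U]\subseteq[1,2]$ for all $e\in[0,e_1]$ and $y\in Y$.

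Put $c_0=e_1/(10\kappa)$. Since $0<\alpha_i-1/\sigma_i\le\kappa\tau_i\le e_1\delta/10$, some $e\in(0,e_1\delta]$ satisfies $A(e,y)=\alpha_i$. Use the corresponding interval. The $i$th term of (1) at $(t_i',s_i')$ then exceeds its value at $(t,\sigma_i)$ by at most $\alpha_i(t_i'-t)-\beta_i(s_i'-\sigma_i)$. The penalty is at least $\beta_i(\sigma_i'-s_i')$. Subtracting gives the $i$th part of (8). □

**THEOREM 4.** *There are $c,\epsilon_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $0<\delta\le1$.*

*(i) For the base instance, every $\epsilon$-table for $\mathcal R_\delta$ has at least $cN(\delta,\epsilon)$ points.*

*(ii) Let $n\ge2p$. Suppose that a procedure, possibly randomized, makes at most $\nu$ evaluations and afterwards assigns a number to each $R\in\mathcal R_\delta$. Suppose that for every instance in $\mathbb R^n$, every valid choice of subgradients and every $R$, this number is an $\epsilon$-estimate with probability at least $2/3$. Then $\nu\ge cnN(\delta,\epsilon)$.*

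*Proof.* Let $\Delta$ be the least integer power of two with $\Delta\ge32\sqrt{(\kappa+1)p\epsilon}$. Let $y^1,\dots,y^J$ be the points of $Y\cap\Delta\mathbb Z^{2p-1}$ with $0\le\tau_i\le c_0\delta$ for all $i<p$. For small $\epsilon_0$, we have $J\ge cN(\delta,\epsilon)$. The open balls $O_j$ of radius $\Delta/2$ about these points are disjoint. Let $R_j$ and $g_j$ be given by Lemma 5 at $y^j$.

(i) Let $S$ be an $\epsilon$-table. Since $UB(R_j)\ge g_j$, inequalities (7) and (8) give
$$g_j-\epsilon\le B_S(R_j)\le g_j+2p\epsilon-\tfrac14\min_{y'\in S}|y'-y^j|^2 .$$
Hence $S$ meets every $O_j$, and $|S|\ge J$.

(ii) Put $r=n-2p+1$, so that $r\ge n/(2p)$. Let $X=Y\times[-1,1]^r$, with points $(y,u)$. Put $\rho=\Delta/(4\sqrt{\kappa+1})$, so that $\rho^2\ge64p\epsilon$. Choose independent uniform sign vectors $\omega^1,\dots,\omega^J\in\{-1,1\}^r$. Let $\ell_j$ be the tangent plane of $w$ at $y^j$, and define
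$$b_j(y)=\frac{(\rho^2-|y-y^j|^2)_+^2}{8\rho^2},\qquad m_j(y,u)=\ell_j(y)-\kappa\rho^2+(\kappa+1)\rho^2\min_k\omega_k^ju_k .$$
The function $b_j$ has a Lipschitz gradient, and its Hessian is at most $I$ wherever it exists. Hence $w+b_j$ is concave on $Y$.

Put $b_0=0$. For $j=0,1,\dots,J$, *instance $j$* has the functions of the base instance, except that
$$n_p=\min\{w+b_j,\ m_1,\dots,m_J\}.$$
This function is concave, and it lies in $[1,2]$ when $\epsilon_0$ is small. From $\frac12|y-y^j|^2\le\ell_j-w\le\kappa|y-y^j|^2$ we obtain
$$m_j\ge w+\rho^2\quad\text{if }y\notin O_j,\tag{9}$$
$$m_j<w\quad\text{if }|y-y^j|<\rho\ \text{ and }\ \min_k\omega_k^ju_k\le0.\tag{10}$$

In instance $0$ we have $n_p\le w$. By (7) and (8), every $\epsilon$-estimate for $R_j$ is at most $g_j+(2p+1)\epsilon$. In instance $j\ge1$ we have $n_p(y^j,\omega^j)=w(y^j)+\rho^2/8$, so
$$UB(R_j)\ge g_j+\rho^2/16\ge g_j+4p\epsilon .$$
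A correct estimate for $R_j$ therefore distinguishes instance $j$ from instance $0$.

We now specify the answer to an evaluation at $(y,u)$. If $y$ lies in no ball $O_j$, return the value and gradient of $w$. By (9), this is valid in every instance.

If $y\in O_j$, then by (9) no $m_i$ with $i\ne j$ matters. Uncover the signs $\omega^j_k$ in order of decreasing $|u_k|$, with ties broken by index, and stop at the first $k$ with $\omega_k^ju_k\le0$. This $k$ attains the minimum in $m_j$. Answer with the corresponding affine piece if $m_j<w$ at $(y,u)$, and with $w$ otherwise. By (10), and since $b_j$ and its gradient vanish for $|y-y^j|\ge\rho$, this answer is valid in every instance. It depends only on uncovered signs.

If there is no such $k$, then all of $\omega^j$ has been uncovered. In that case answer by a fixed valid rule that depends only on $(y,u)$, on $\omega^j$, and on whether the instance is $j$.

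Run the procedure on instance $0$. Given the past, each newly uncovered sign stops the scan with probability at least $1/2$. The expected number of uncovered signs is thus at most $2\nu$. So for some $j$, the probability that all of $\omega^j$ is uncovered is at most $2\nu/(rJ)$. Outside this event, the runs on instances $0$ and $j$, with the same signs and random choices, are identical.

The number assigned to $R_j$ is at most $g_j+(2p+1)\epsilon$ with probability at least $2/3$ in instance $0$, and with probability at most $1/3$ in instance $j$. Hence $2\nu/(rJ)\ge1/3$, which proves (ii). □

Part (i) extends to every $n\ge2p-1$ by adding unused variables.

### 4.3. THE BISECTION TREE

Let $\mathcal B$ be the infinite family of rectangles obtainable from $[1,2]^p$ by repeatedly halving a longest edge. It contains every rectangle that Benson's Bisection Algorithm can generate with ratio $1/2$.

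**COROLLARY 1.** *Let $p$ and $M$ be fixed, and let $n\ge2p$.*

*(i) As $\epsilon\to0$, the worst-case size of a smallest $\epsilon$-table for $\mathcal B$ is $\Theta(\epsilon^{-p/2})$.*

*(ii) Let $\epsilon=2^{-k}$ with $k$ large, and consider the $m=2^{kp}$ cubes in $\mathcal B$ of edge length $\epsilon$. In the worst case, a smallest $\epsilon$-table for them has $\Theta(\sqrt m)$ points, and computing $\epsilon$-estimates for all of them takes $\Theta(n\sqrt m)$ evaluations.*

*Proof.* Apply Theorem 3 with $\delta=\sqrt\epsilon$. This gives the upper bounds in (ii). Only $O(\epsilon^{-p/2})$ members of $\mathcal B$ are wider than $\sqrt\epsilon$. Adding one optimal point for each feasible one gives the upper bound in (i).

For the lower bounds, repeat the proof of Theorem 4 using only the points $y^j$ with $\tau=0$. There are at least $c\epsilon^{-p/2}$ of them. Take $\delta=1$, and let $e_0$ be the largest power of two not exceeding $\epsilon$. By Lemma 5, each $R_j$ is then a cube in $\mathcal B$ of edge length $e_0$. □

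## 5. Computational Issues

Three issues affect the use of these results.

The first is the penalty in (2). Let $S$ be an $\epsilon$-table for a family containing $R$, and let $(t,\sigma,s)$ solve (2). The corresponding convex combination $x$ of points of $S$ lies in $X$ and satisfies $\mathbf n(x)\ge t$ and $\mathbf d(x)\le\sigma$.

**PROPOSITION 1.** *(i) If $R$ has width $\delta$, then $\sum_in_i(x)/d_i(x)\ge B_S(R)-2p\delta$.*

*(ii) Suppose that the subproblem defining $UB(R)$ is feasible, and that its constraints $d_i(x)\le s_i$ have Lagrange multipliers at most $M-1$. Then $B_X(R)=UB(R)$, and*
$$g^R(\mathbf n(x),s)\ge UB(R)-\epsilon,\qquad\sum_i(d_i(x)-s_i)_+\le\epsilon.$$

*Proof.* Part (i) follows from $M\ge2$ and the inequalities
$$\frac{t_i}{\sigma_i}\ge\frac{t_i}{s_i}-2(\sigma_i-s_i)_+,\qquad g^R(t,s)\le\sum_i\frac{t_i}{L_i}\le\sum_i\frac{t_i}{s_i}+2p\delta.$$
For (ii), the multipliers give
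$$g^R(\mathbf n(x'),s')-(M-1)\sum_i(d_i(x')-s_i')_+\le UB(R)$$
for all $x'\in X$ and $s'\in R$. Hence $B_X(R)=UB(R)$. The table gives
$$g^R(\mathbf n(x),s)-M\sum_i(d_i(x)-s_i)_+\ge UB(R)-\epsilon.$$
Comparing the two inequalities at $(x,s)$ completes the proof. □

Thus, with an $\epsilon$-table for $\mathcal B$, the Bisection Algorithm can use the valid upper bounds $B_S(R)+\epsilon$ and solve only linear programs. By (i), with stopping tolerance $(2p+1)\epsilon$, it never needs to divide a rectangle of width at most $\epsilon$. No assumption on multipliers is needed for this.

The second issue is arithmetic. We have counted evaluations and stored points only. The procedure of Section 3 uses exact centroids and a covering whose constant is large and grows with $p$. We do not claim that it is practical as stated.

The third issue is the scope of Theorem 4. It concerns all rectangles of a family. A particular run of branch and bound discards rectangles and may need less information.

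## 6. Concluding Remarks

We have determined, up to factors that depend on $p$ and the penalty, how many points and evaluations are needed to serve all of Benson's subproblems of a given width. On a narrow rectangle, the weights of the numerators are nearly determined by the bounds on the denominators. This confines the subproblems to a neighborhood of a diagonal and lowers the exponent to $p/2$. The saving begins to disappear at width $\sqrt\epsilon$ and is gone at constant width.

Theorem 2 does not involve ratios. It applies to any parametric program satisfying (A1) and (A2), including penalized programs in which the same $q$ parameters weight the objective and bound the constraints. For such programs, $O(\epsilon^{-q/2})$ stored points suffice, even though the value function need be neither convex nor concave.
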